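\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theor]{Remark}

\title{Sharp moment conditions and rates for least square estimators in linear regression models with random observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least square estimator of a linear trend observed at random times. Bertin, Torres and Viitasaari found the almost sure limit of its rescaled error when the gaps between observations are negatively superadditive dependent and have moments of order $2+r$. We show that moments of order $2$ suffice, under weaker dependence and for noise with jumps, and that this order is optimal. For moments of order $2<p<4$ we find the optimal rate of convergence to the limit. Strong consistency needs less than a finite variance. The critical order is $5/3$ in general, $3/2$ for renewal sampling, and $(3-2H)/(2-H)$ for renewal sampling with fractional Brownian noise. In each case we obtain the optimal rate as a function of the moment order.
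\end{abstract}

\section{Introduction}

This paper determines how heavy-tailed the sampling can be in the regression model
\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad 1\le i\le N(1).
\end{equation}
Here $a$ is unknown and $W$ is a noise process. The random times $0=\tau_0<\tau_1<\cdots$ have gaps of mean $1/N$, and $N(1)$ counts the times in $(0,1]$. We are interested in the almost sure behaviour of the least square estimator $\hat a_{N(1)}$ as $N\to\infty$.

Araya et al. \cite{A1,A2} prove strong consistency for renewal and jittered sampling when $W$ is a fractional Brownian motion. Roa et al. \cite{RTT} obtain asymptotic normality for Brownian noise, with jittered times or exponential gaps. The closest work to ours, and the most general that we know of for this model, is by Bertin et al. \cite{BTV}. They assume that the gaps are negatively superadditive dependent (NSD) in the sense of Hu \cite{Hu}, and that the gaps multiplied by $N$ are bounded in $L^{2+r}$ for some $r>0$. Their Theorem 2.5 states that, for every continuous $W$,
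\begin{equation}\label{limit}
N(1)\left(\hat a_{N(1)}-a\right)\to \Lambda:=3\int_0^1(W_1-W_s)\,ds\qquad\text{almost surely.}
\end{equation}

The gaps form a triangular array, so the problem is related to complete convergence. Hsu and Robbins \cite{HR} and Erd\H{o}s \cite{Er} show that means of i.i.d. variables converge completely if and only if the variance is finite. Baum and Katz \cite{BK} treat other moments and normalisations. Szynal \cite{Sz} shows that pairwise independence is not enough. Th\`anh \cite{Th} proves theorems of this kind assuming only a Rosenthal inequality, and we borrow this way of describing dependence.

We improve \eqref{limit} in three ways. First, we prove it under a second moment condition, which is optimal. The NSD property is replaced by one moment inequality, and $W$ may have jumps. Second, under the hypotheses of \cite{BTV} and for H\"older noise, we give a rate of convergence in \eqref{limit}. Third, we show that the estimator can be strongly consistent when the gaps have infinite variance and \eqref{limit} fails. With moments of order $p<2$ and bounded $W$, the error is $o(N^{5-3p})$ in general and $o(N^{3-2p})$ for renewal sampling. Both exponents are optimal. For renewal sampling with Brownian noise, the critical order for consistency is $4/3$.

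The proof of \eqref{limit} under second moments rests on the classical truncation argument. The other exponents depend on the form of the estimator, and in particular on where a long gap falls relative to the ends of the observation window.

Section \ref{sec:model} contains the assumptions and the results. Examples are given in Section \ref{sec:ex}, and the proofs in Section \ref{sec:proofs}.

\section{Regression model with random observation times}\label{sec:model}

For each $N\ge1$, let $(t_j)_{j\ge1}$ be a sequence of positive random variables, which we call row $N$. The dependence on $N$ is not shown in the notation. We put
\[
\tau_k=\sum_{j=1}^k t_j,\qquad X_j=Nt_j,\qquad N(1)=\sum_{k\ge1}1_{\tau_k\le1},\qquad
\hat a_k=\frac{\sum_{i=1}^k\tau_iY_{\tau_i}}{\sum_{i=1}^k\tau_i^2},
\]
with $\hat a_0=0$ and $Y_{\tau_i}$ given by the formula in \eqref{model}. All rows and the process $(W_s)_{s\ge0}$ are defined on one probability space. Unless stated otherwise, the dependence between different rows, and between the rows and $W$, is arbitrary.

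Write $T_k(b)=\sum_{j=1}^k (X_j\wedge b)$. For $p>1$ and $q>2$ we use the following assumptions.
\begin{itemize}
\item[$(A_1)$] $\E X_j=1$ for all $j$ and $N$.
\item[$(A_2^p)$] There is a random variable $X\ge0$ with $\E X^p<\infty$ such that $\PP(X_j>x)\le\PP(X>x)$ for all $x$, $j$ and $N$.
\item[$(A_3^q)$] There is a constant $C_q$ such that, for all $N$, $k$ and $b>0$,
\[
\E|T_k(b)-\E T_k(b)|^q\le C_q\Big[k\max_{j\le k}\E(X_j\wedge b)^q+\Big(k\max_{j\le k}\E(X_j\wedge b)^2\Big)^{q/2}\Big].
\]
\end{itemize}

\begin{remark}
The hypotheses of \cite{BTV} are $(A_1)$, the bound $\E X_j^{2+r}\le\tilde C$, and NSD rows. By Markov's inequality they imply $(A_2^p)$ for every $p<2+r$, with $\PP(X>x)=1\wedge\tilde Cx^{-2-r}$. They also imply $(A_3^q)$ for every $q>2$. Indeed, nondecreasing functions of NSD variables are NSD, and centred NSD variables $Z_j$ satisfy
\[
\E\Big|\sum Z_j\Big|^q\le C_q\Big[\sum\E|Z_j|^q+\Big(\sum\E Z_j^2\Big)^{q/2}\Big];
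\]
see \cite{Hu,SWH}. Assumption $(A_3^q)$ also allows positive dependence. It holds for all $q$ if the rows are $m$-dependent, extended negatively dependent or $\rho^*$-mixing, uniformly in $N$. It holds for $q=4$ if any four gaps in a row are independent. For $m$-dependence one splits the sum into $m+1$ sums of independent terms, and for the other cases see \cite[Section 1]{Th}.
\end{remark}

Our first result contains Theorems 2.5 and 2.6 of \cite{BTV}.

\begin{theor}\label{thm:limit}
Assume $(A_1)$, $(A_2^2)$ and $(A_3^q)$ for some $q>2$. If $W$ is almost surely Riemann integrable on $[0,1]$ and left-continuous at $1$, then \eqref{limit} holds. If $W$ is also almost surely right-continuous at $1$, then $N(\hat a_N-a)\to\Lambda$ almost surely.
\end{theor}

Higher moments give a rate for the remainder $\Delta_N=N(1)(\hat a_{N(1)}-a)-\Lambda$.

\begin{theor}\label{thm:rate}
Let $p>2$. Assume $(A_1)$, $(A_2^p)$ and $(A_3^q)$ for all $q>2$. Let $W$ be almost surely H\"older continuous of order $H\in(0,1]$ on $[0,1]$. If $p<4$, then $N^\rho\Delta_N\to0$ almost surely, where
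\begin{equation}\label{rho}
\rho=\Big(1-\frac2p\Big)\min\Big\{1,\frac{H(p+1)}p\Big\}.
\end{equation}
If $p\ge4$, the same holds for every $\rho<\min\{\frac12,H(1-\frac3{2p})\}$.
\end{theor}

The next two theorems allow gaps with infinite variance.

\begin{theor}\label{thm:cons}
Let $5/3\le p<2$. Assume $(A_1)$, $(A_2^p)$ and $(A_3^q)$ for some $q>2/(p-1)$, for instance $q=4$. If $W$ is almost surely bounded on $[0,1]$, then
\[
N^{3p-5}\left(\hat a_{N(1)}-a\right)\to0\qquad\text{almost surely.}
\]
In particular, moments of order $5/3$ suffice for strong consistency.
\end{theor}

\begin{theor}\label{thm:renewal}
Let $1<p<2$ and $0\le H\le1$. Assume $(A_1)$ and $(A_2^p)$, and let the gaps in each row be i.i.d. Suppose that either
\begin{itemize}
\item[(a)] $\sup_{0<s\le1}s^{-H}|W_s-W_0|<\infty$ almost surely, or
\item[(b)] $0<H<1$ and $W$ is a fractional Brownian motion with Hurst index $H$, independent of the gaps.
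\end{itemize}
Then $N^\gamma(\hat a_{N(1)}-a)\to0$ almost surely, where
\begin{equation}\label{gamma}
\gamma=1-(2-p)(2-H).
\end{equation}
\end{theor}

We now turn to optimality. By \emph{independent renewal sampling} we mean that the variables $X_j$, over all $j$ and $N$, are independent copies of one variable $X>0$ with $\E X=1$. In this case the moment conditions of Theorems \ref{thm:limit} and \ref{thm:renewal} are necessary.

\begin{theor}\label{thm:converse}
Consider independent renewal sampling with $\E X^p=\infty$, where $1<p\le2$. If $p<2$, let $H\in[0,1]$ and $u_N=N^\gamma$, with $\gamma$ as in \eqref{gamma}. If $p=2$, let $H\in[0,1)$ and $u_N=N(1)$. Then there is a deterministic continuous function $W$, H\"older of order $H$ if $H>0$, such that
\[
\limsup_{N\to\infty}u_N\left|\hat a_{N(1)}-a\right|=\infty\qquad\text{almost surely.}
\]
The same conclusion holds when $W$ is as in Theorem \ref{thm:renewal}(b).
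\end{theor}

For Theorems \ref{thm:rate} and \ref{thm:cons} we show that $(A_2^p)$ cannot be relaxed to the weak moment bound
\begin{equation}\label{weak}
\sup_{j,N}\ \sup_{u>0}\ u^p\,\PP(X_j>u)<\infty.
\end{equation}

\begin{theor}\label{thm:sharp}
In each of the following cases there are gaps satisfying $(A_1)$, \eqref{weak} and $(A_3^q)$ for all $q>2$, with the stated property.
\begin{itemize}
\item[(i)] Let $5/3\le p<2$. For $W_s=s$ we have $\limsup N^{3p-5}|\hat a_{N(1)}-a|>0$ almost surely.
\item[(ii)] Let $2<p<4$, $0<H\le1$, and let $\rho$ be given by \eqref{rho}. For some deterministic $W$ that is H\"older of order $H$, we have $\limsup N^\rho|\Delta_N|>0$ almost surely.
\end{itemize}
The gaps can be taken independent in (i), and also in (ii) if $H\ge p/(p+1)$.
\end{theor}

Condition \eqref{weak} implies $(A_2^{p'})$ for all $p'<p$, and the exponents $3p-5$ and \eqref{rho} are continuous in $p$. Hence neither exponent can be increased. Moreover, no moment of order below $5/3$ guarantees strong consistency, even for independent gaps.

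\begin{remark}
Like the hypotheses of \cite{BTV}, our assumptions concern the law of each row separately, and optimality is meant within this setting. A special coupling of the rows can require less. For example, if one i.i.d. sequence $(X_j)$ is used for every $N$, the strong law of large numbers replaces Proposition \ref{prop:light} below and gives \eqref{limit} with a first moment only. We do not claim that the rate in Theorem \ref{thm:rate} is optimal for $p\ge4$, nor that it is optimal within the smaller NSD class when $H<p/(p+1)$.
\end{remark}

\section{Examples}\label{sec:ex}

\noindent{\bf Renewal sampling.} The exponent \eqref{gamma} vanishes at $p=(3-2H)/(2-H)$. Theorems \ref{thm:limit}, \ref{thm:renewal} and \ref{thm:converse} therefore give the following characterisations.

\begin{cor}
Consider independent renewal sampling.
\begin{itemize}
\item[(i)] The limit \eqref{limit} holds for every continuous $W$ if and only if $\E X^2<\infty$. The estimator $\hat a_{N(1)}$ is strongly consistent for every continuous $W$ if and only if $\E X^{3/2}<\infty$.
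\item[(ii)] Let $W$ be a fractional Brownian motion with Hurst index $H$, independent of the gaps. Then \eqref{limit} holds if and only if $\E X^2<\infty$, and $\hat a_{N(1)}$ is strongly consistent if and only if $\E X^{(3-2H)/(2-H)}<\infty$.
\end{itemize}
\end{cor}

For instance, take Brownian noise and $\PP(X>x)\sim cx^{-\alpha}$ with $\alpha>1$. The estimator is strongly consistent exactly when $\alpha>4/3$, while \eqref{limit} holds exactly when $\alpha>2$.

\medskip
\noindent{\bf Log-normal gaps.} Let the rows be NSD, and let all $X_j$ have the same log-normal law with mean one. Then $(A_2^p)$ holds for all $p$. For a fractional Brownian motion with Hurst index $H$, Theorem \ref{thm:rate} gives $\Delta_N=o(N^{-\rho})$ almost surely for every $\rho<\min\{H,1/2\}$.

\medskip
\noindent{\bf Noise with jumps.} A L\'evy process has c\`adl\`ag, hence Riemann integrable, paths, and it is almost surely continuous at $1$. Theorem \ref{thm:limit} applies to it without any moment condition on the noise.

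\medskip
\noindent{\bf Triplewise independent gaps.} Theorem \ref{thm:limit} covers rows in which any four gaps are independent. The standard parity construction shows that three are not enough, even for bounded gaps (compare \cite{Sz}). Choose $\ell$ with $2N\le2^\ell<4N$ and enumerate $\{0,1\}^\ell$ as $v_1,\dots,v_{2^\ell}$. Let $(U_0,U)$ be uniform on $\{0,1\}\times\{0,1\}^{\ell}$, independently for each $N$. Set
\[
X_j=1+\tfrac12\sigma_j(-1)^{U_0+U\cdot v_j}\quad(j\le2^\ell),\qquad X_j=1\quad(j>2^\ell),
\]
where $\sigma_j=-1$ for $j\le N$ and $\sigma_j=1$ otherwise. Any three of the vectors $(1,v_j)$ are linearly independent modulo $2$, so any three gaps are independent.

The event $(U_0,U)=0$ has probability at least $1/(8N)$, so it almost surely occurs for infinitely many $N$. For these $N$ the mesh is $1/(2N)$ on $[0,1/2]$ and $3/(2N)$ on $[1/2,1]$. Along them $N(1)^{-1}\sum_{i\le N(1)}\tau_i^2\to5/24$. By \eqref{parts} below, for continuous $W$ the left side of \eqref{limit} then tends to $8\Lambda/5$.

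\section{Proofs}\label{sec:proofs}

We write $n=N(1)$ and $S_k=N\tau_k=X_1+\dots+X_k$. The letters $c$ and $C$ denote positive constants that do not depend on $N$. For $k\ge1$ we have $\hat a_k-a=G_k/Q_k$, where
\[
G_k=\sum_{i=1}^k\tau_i(W_{\tau_i}-W_{\tau_{i-1}}),\qquad Q_k=\sum_{i=1}^k\tau_i^2.
\]
As in \cite{BTV}, we sum by parts. With $\widetilde W_s=W_{\tau_{j-1}}$ for $s\in[\tau_{j-1},\tau_j)$, this gives
\begin{equation}\label{parts}
G_k=\sum_{j=1}^kt_j(W_{\tau_k}-W_{\tau_{j-1}})=\int_0^{\tau_k}(W_{\tau_k}-\widetilde W_s)\,ds,
\qquad G_n=W_{\tau_n}-\int_0^1\widetilde W_s\,ds.
\end{equation}
The last identity holds because $\widetilde W=W_{\tau_n}$ on $[\tau_n,1]$.

\subsection{Auxiliary results}

Under $(A_1)$, $(A_2^p)$ and $(A_3^q)$ we have, for all $k\ge1$ and $b,x>0$,
\begin{gather}
0\le k-\E T_k(b)\le k\,\E(X-b)_+,\label{bias}\\
\PP\big(|T_k(b)-\E T_k(b)|>x\big)\le Cx^{-q}\Big[k\,\E(X\wedge b)^q+\big(k\,\E(X\wedge b)^2\big)^{q/2}\Big].\label{dev}
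\end{gather}
Choose a fixed $b$ with $\E(X-b)_+\le1/2$. Since $S_k\ge T_k(b)$, these two bounds give
\begin{equation}\label{lower}
\PP(S_k<k/4)\le Ck^{-q/2}.
\end{equation}
In particular $n<\infty$ almost surely. We also need two standard series.

\begin{lem}\label{lem:series}
Let $X\ge0$ satisfy $\E X^p<\infty$, and let $\alpha,\epsilon>0$ and $q>p$. Then
\[
\sum_{N\ge1}N^{\alpha p-1}\PP(X>\epsilon N^\alpha)<\infty,\qquad
\sum_{N\ge1}N^{\alpha(p-q)-1}\E(X\wedge N^\alpha)^q<\infty.
\]
\end{lem}

\begin{proof}
For $x>0$ we have $\sum_{N^\alpha\le x}N^{\alpha p-1}\le Cx^p$ and $\sum_{N^\alpha>x}N^{\alpha(p-q)-1}\le Cx^{p-q}$. By Fubini's theorem both series are at most $C\,\E X^p$.
\end{proof}

The next estimate is of Baum--Katz type. We prove it because $(A_3^q)$ is not a maximal inequality. Positivity of the gaps takes the place of one.

\begin{proposition}\label{prop:light}
Let $p\ge2$, $\theta\in(1/2,1]$, $\theta\ge2/p$ and $q>(4-2\theta)/(2\theta-1)$. Under $(A_1)$, $(A_2^p)$ and $(A_3^q)$, almost surely,
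\[
d_N:=\max_{k\le2N}|S_k-k|=o(N^\theta),\qquad V_N:=\sum_{j\le2N}(X_j-N^{1/p})_+=o(N^\theta).
\]
\end{proposition}

\begin{proof}
The condition on $q$ says that $q(\theta-\frac12)>2-\theta$, and it implies $q>2/\theta$. Fix $\epsilon>0$ and put $b=N^{1/p}$, so that $b\le N^{1/2}$. For $k\le2N$ and any truncation level $b'\ge b$, \eqref{bias} gives
\[
0\le k-\E T_k(b')\le 2Nb^{1-p}\,\E X^p=Cb=o(N^\theta).
\]

We first truncate at $N^\theta$. By \eqref{dev}, for large $N$,
\[
\PP(|S_{2N}-2N|>\epsilon N^\theta)\le2N\PP(X>N^\theta)+CN^{1-q\theta}\E(X\wedge N^\theta)^q+CN^{-q(\theta-1/2)}.
\]
The first two terms are summable by Lemma \ref{lem:series}, with $\alpha=\theta$ and with $2/\theta$ in place of $p$. The third is summable too. By the Borel--Cantelli lemma, $S_{2N}-2N=o(N^\theta)$ almost surely.

Next we truncate at $b$. Since $\E(X\wedge b)^q\le N^{q/2-1}\E X^2$, \eqref{dev} gives
\[
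\PP(|T_k(b)-\E T_k(b)|>\epsilon N^\theta)\le CN^{-q(\theta-1/2)},\qquad k\le2N.
\]
Apply this to $k=2N$ and to the multiples of $\lceil\epsilon N^\theta\rceil$ below $2N$. There are $O(N^{1-\theta})$ such values, so the union bound is summable in $N$. Since $T_k(b)$ increases with $k$, almost surely $\max_{k\le2N}|T_k(b)-k|\le3\epsilon N^\theta$ for large $N$. Hence this maximum is $o(N^\theta)$.

It follows that $V_N=S_{2N}-T_{2N}(b)=o(N^\theta)$. Finally, $0\le S_k-T_k(b)\le V_N$ for $k\le2N$, which gives the claim for $d_N$.
\end{proof}

When $p<2$, the number of observations may be much smaller than $N$ for infinitely many $N$. The next result shows that it eventually exceeds every multiple of $N^{p-1}$. For $K\ge1$ put
\[
m=\lceil KN^{p-1}\rceil,\qquad \Omega_N=\{S_m\ge m/4,\ S_{2m}\le N/4\}.
\]
In the rest of this subsection the constants do not depend on $K$.

\begin{proposition}\label{prop:heavy}
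Let $1<p<2$ and $q>2/(p-1)$. Under $(A_1)$, $(A_2^p)$ and $(A_3^q)$, there is $L\ge1$ such that $\sum_N\PP(\Omega_N^c)\le CK^L$ for all $K\ge1$. On $\Omega_N$ we have
\begin{equation}\label{Qlower}
n\ge2m,\qquad Q_n\ge\frac{m^3}{16N^2}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{lower}, $\PP(S_m<m/4)\le CN^{-q(p-1)/2}$, which is summable.

Suppose that $N\ge(32K)^{1/(2-p)}$. Then $\E T_{2m}(N)\le2m\le4KN^{p-1}\le N/8$. Also, $S_{2m}>N/4$ implies $T_{2m}(N)>N/4$. Using \eqref{dev} and $\E(X\wedge N)^2\le N^{2-p}\E X^p$, we get
\[
\PP(S_{2m}>N/4)\le CKN^{p-q-1}\E(X\wedge N)^q+CK^{q/2}N^{-q/2}.
\]
For smaller $N$ we bound the probability by one. Lemma \ref{lem:series} now gives the first claim with $L=\max\{q/2,1/(2-p)\}$.

On $\Omega_N$ we have $m/(4N)\le\tau_i\le1$ for $m\le i\le2m$, which gives \eqref{Qlower}.
\end{proof}

The numerator $G_n$ is small when $\tau_n$ is small. The worst case for the estimator is therefore a small sample in which a few final gaps make up most of $\tau_n$. For i.i.d. gaps, reversing their order shows that this is unlikely.

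\begin{proposition}\label{prop:renewal}
Let $p$, $H$, $\gamma$ and the gaps be as in Theorem \ref{thm:renewal}. Put $R_N=\tau_n^{1+H}/Q_n$, with $R_N=\infty$ if $n=0$. There is $L\ge1$ such that
\[
\sum_{N\ge1}\PP(N^\gamma R_N>8/K)\le CK^L\qquad\text{for all }K\ge1.
\]
\end{proposition}

\begin{proof}
Independent gaps satisfy $(A_3^q)$ for all $q$, so Proposition \ref{prop:heavy} applies. Let
\[
F_N=\{n\ge m,\ S_n-S_{n-m}>S_n/2\}.
\]
Reversing the order of $X_1,\dots,X_k$ preserves the law of the row, the sum $S_k$, and the event $\{n=k\}=\{S_k\le N<S_k+X_{k+1}\}$. Summing over $k\ge m$, we obtain
\[
\PP(F_N)=\PP(n\ge m,\ S_m>S_n/2).
\]
Suppose that $n=k\ge m$, $S_m>S_k/2$ and $S_m\le N/4$. Then $S_k-S_m<S_m$. Also $S_k<N/2$, which forces $X_{k+1}>N/2$. The variables $S_m$, $S_k-S_m$ and $X_{k+1}$ are independent, so
\[
\PP(F_N)\le\PP(S_m>N/4)+\PP(X>N/2)\,\E\, U(S_m),\qquad U(x)=\sum_{k\ge0}\PP(S_k\le x).
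\]
Applying \eqref{lower} to the terms with $k>4x$ gives $U(x)\le4x+C$. Hence
\[
\PP(F_N)\le\PP(\Omega_N^c)+CKN^{p-1}\PP(X>N/2),
\]
and Lemma \ref{lem:series} yields $\sum_N\PP(\Omega_N^c\cup F_N)\le CK^L$.

On $\Omega_N\setminus F_N$ we have $\tau_i\ge\tau_n/2$ for $n-m\le i\le n$, so $\tau_n^2\le4Q_n/m$. Together with \eqref{Qlower} this gives
\[
R_N\le\Big(\frac4m\Big)^{\frac{1+H}2}Q_n^{-\frac{1-H}2}
\le\Big(\frac4m\Big)^{\frac{1+H}2}\Big(\frac{16N^2}{m^3}\Big)^{\frac{1-H}2}
\le8N^{1-H}m^{H-2}.
\]
Since $\gamma=(p-1)(2-H)-(1-H)$, the right side is at most $8K^{H-2}N^{-\gamma}\le8N^{-\gamma}/K$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:limit}--\ref{thm:renewal}}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Proposition \ref{prop:light} with $p=2$ and $\theta=1$ gives $d_N=o(N)$ almost surely. The rest of the argument is pathwise. Once $d_N<N$, we have $n<2N$ and $n-d_N\le S_n\le N<S_{n+1}\le n+1+d_N$. Comparing $\tau_i$ with $i/N$, we deduce that
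\begin{equation}\label{design}
|n-N|\le d_N+1,\qquad\max_{j\le2N}t_j\le\frac{2d_N+1}N,\qquad\frac{Q_n}n=\frac13+O\Big(\frac{d_N+1}N\Big).
\end{equation}
Since $0\le1-\tau_n\le t_{n+1}\to0$, left-continuity gives $W_{\tau_n}\to W_1$. The integral $\int_0^1\widetilde W_s\,ds$ is a Riemann sum of $W$ whose mesh tends to zero. By \eqref{parts}, $G_n\to\Lambda/3$, and \eqref{limit} follows.

For $\hat a_N$ we have in the same way $\tau_N\to1$ and $Q_N/N\to1/3$. If $W$ is continuous at $1$, then $W_{\tau_N}\to W_1$ and $W$ is bounded near $1$. Hence $\int_1^{\tau_N}\widetilde W_s\,ds\to0$, and \eqref{parts} gives $G_N\to\Lambda/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\theta\in(1/2,1)$ satisfy $\theta\ge2/p$, and put $\kappa=(1+\theta)/p$. We show that, almost surely,
\begin{equation}\label{two}
\Delta_N=o(N^{\theta-1})+o(N^{H(\kappa-1)}).
\end{equation}
For $p<4$ the choice $\theta=2/p$ then gives \eqref{rho}, because $1-\kappa=(1-2/p)(p+1)/p$. For $p\ge4$ we take $\theta$ close to $1/2$.

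By Proposition \ref{prop:light}, \eqref{parts} and \eqref{design},
\begin{equation}\label{decomp}
\Delta_N=3(W_{\tau_n}-W_1)+3\int_0^1(W_s-\widetilde W_s)\,ds+O\Big(\frac{d_N+1}N\Big),
\end{equation}
and the last term is $o(N^{\theta-1})$.

In the integral, the gaps with $X_j\le2N^{1/p}$ contribute $O(N^{H(1/p-1)})$, which is $o(N^{H(\kappa-1)})$. The other gaps with $j\le 2N$ have total length at most $2V_N/N$, so they contribute $o(N^{\theta-1})$.

For the first term, note that $|n+1-N|\le N^\theta$ for large $N$, and hence
\[
N(1-\tau_n)\le X_{n+1}\le\max_{|j-N|\le N^\theta}X_j.
\]
This maximum exceeds $\epsilon N^\kappa$ with probability at most $3N^\theta\PP(X>\epsilon N^\kappa)$. As $\theta=\kappa p-1$, these probabilities are summable by Lemma \ref{lem:series}. Thus $1-\tau_n=o(N^{\kappa-1})$ almost surely, and \eqref{two} follows from H\"older continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
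Let $M=\sup_{[0,1]}|W|$, so that $|G_n|\le2M$ by \eqref{parts}. Fix an integer $K\ge1$. By Proposition \ref{prop:heavy} and the Borel--Cantelli lemma, almost surely for large $N$,
\[
|\hat a_{N(1)}-a|\le32MN^2m^{-3}\le32MK^{-3}N^{5-3p}.
\]
It remains to let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renewal}]
Proposition \ref{prop:renewal} gives $N^\gamma R_N\to0$ almost surely. In case (a), let $M$ be the supremum in the statement. By \eqref{parts}, $|G_n|\le2M\tau_n^{1+H}$. Hence $|\hat a_{N(1)}-a|\le2MR_N$ when $n\ge1$, and the result follows.

In case (b) we may assume that $\E(W_t-W_s)^2=|t-s|^{2H}$. Given the gaps, $G_n$ is a centred Gaussian variable. By \eqref{parts} and Minkowski's inequality, its standard deviation is at most $\tau_n^{1+H}$. Let $Z$ be a standard normal variable independent of the gaps, and let $\epsilon>0$. We condition on $Z$ and use Proposition \ref{prop:renewal} with $K=1+8|Z|/\epsilon$ to get
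\[
\sum_N\PP\big(N^\gamma|\hat a_{N(1)}-a|>\epsilon\big)\le\sum_N\PP(N^\gamma R_N|Z|>\epsilon)\le C\,\E(1+8|Z|/\epsilon)^L<\infty.
\]
We conclude by the Borel--Cantelli lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:converse} and \ref{thm:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We first show that, infinitely often, one long gap ends the sampling early. Since $\E X^p=\infty$, the series $\sum_NN^{p-1}\PP(X>N)$ diverges. Choose $\delta_N\downarrow0$ so slowly that
\[
\delta_NN^{p-1}\to\infty,\qquad\sum_N\delta_NN^{p-1}\PP(X>N)=\infty.
\]
In this proof we put $m=\lceil\delta_NN^{p-1}\rceil$. Fix $\eta\in(0,1/8]$, with $\eta^H\le1/4$ if $H>0$. Let $E_N$ be the union over $m\le k<2m$ of the events
\[
\Big\{k/2\le S_k\le2k,\quad\max_{j\le k}X_j\le\eta S_k,\quad X_{k+1}>N\Big\}.
\]
For large $N$ we have $4m\le N$. The $k$th event then implies $n=k$, so these events are disjoint. By the law of large numbers, the probability that the first two requirements hold tends to one as $k\to\infty$. Hence $\PP(E_N)\ge\frac m2\PP(X>N)$ for large $N$. The rows are independent, so almost surely infinitely many $E_N$ occur. On $E_N$ we have
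\begin{equation}\label{early}
m\le n<2m,\qquad\frac m{2N}\le\tau_n\le\frac{4m}N,\qquad\max_{j\le n}t_j\le\eta\tau_n.
\end{equation}

If $H>0$, let $h(s)=s^H$. If $H=0$, let $h$ be continuous and nondecreasing, with $h(0)=0$ and $h(1/(2N))=\delta_N^{1/2}$ for all $N$. We claim that
\begin{equation}\label{blow}
u_N\frac{\tau_nh(\tau_n)}{Q_n}\ge u_N\frac{h(\tau_n)}{n\tau_n}\to\infty
\end{equation}
along the $N$ for which $E_N$ occurs. The inequality follows from $Q_n\le n\tau_n^2$. If $p<2$, \eqref{early} shows that its right side is at least $c\delta_N^{H-2}$ for $H>0$ and $c\delta_N^{-3/2}$ for $H=0$. If $p=2$, the corresponding bounds are $c\delta_N^{H-1}$ and $c\delta_N^{-1/2}$. This proves \eqref{blow}.

\emph{Deterministic noise.} Consider first the complex function $W_s=h(s)e^{\mathrm i\log s}$, with $W_0=0$. It is continuous. If $H>0$, it is H\"older of order $H$, since $|W_s|\le s^H$ and $|W_s'|\le2s^{H-1}$. By \eqref{parts},
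\[
\operatorname{Re}\big(e^{-\mathrm i\log\tau_n}G_n\big)=t_1h(\tau_n)+\sum_{j=2}^nt_j\Big[h(\tau_n)-h(\tau_{j-1})\cos\log\frac{\tau_n}{\tau_{j-1}}\Big].
\]
Every bracket is nonnegative, and those with $\tau_{j-1}\in[\tau_n/4,\tau_n/2]$ are at least $(1-\cos\log2)h(\tau_n)$. On $E_N$ the corresponding gaps cover $[3\tau_n/8,\tau_n/2]$. Thus $|G_n|\ge c\tau_nh(\tau_n)$ on $E_N$, and \eqref{blow} gives $\limsup u_N|G_n|/Q_n=\infty$ almost surely.

Since $G_n$ is linear in $W$, the same holds with positive probability for one of the real functions $\operatorname{Re}W$ and $\operatorname{Im}W$. This is a tail event of the independent rows, so its probability is one.

\emph{Fractional Brownian noise.} We condition on all the gaps and normalise $W$ as before. The variable $\int_0^{\tau_n}(W_{\tau_n}-W_s)\,ds$ has standard deviation $\tau_n^{1+H}/\sqrt{2H+2}\ge\tau_n^{1+H}/2$. On $E_N$ its $L^2$ distance from $G_n$ is at most $\tau_n(\eta\tau_n)^H\le\tau_n^{1+H}/4$, by \eqref{parts} and \eqref{early}. So $G_n$ has standard deviation at least $\tau_nh(\tau_n)/4$.

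By \eqref{blow}, along an infinite sequence of $N$ the variables $u_N(\hat a_{N(1)}-a)$ are centred Gaussian with variances tending to infinity. Their absolute values tend to infinity in probability, and hence almost surely along a subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We take independent rows and describe row $N$ for large $N$. In the remaining rows all $X_j$ equal one. By the second Borel--Cantelli lemma, it suffices to prove each lower bound on an event of row $N$ with probability at least $c/N$.

For the examples with independent gaps, we choose an integer $m$, a number $\pi$ with $\pi N\to0$ and $c/N\le m\pi\le1/N$, and integers $1\le y_j\le\pi^{-1/p}\le N$. Let $X_j=1$ for $j>m$. For $j\le m$ let, independently,
\[
X_j=\begin{cases}1+y_j&\text{with probability }\pi,\\ 1/2&\text{with probability }2\pi y_j,\\ 1&\text{otherwise.}\end{cases}
\]
Then $(A_1)$ and all $(A_3^q)$ hold. Since $1+y_j\le2\pi^{-1/p}$, so does \eqref{weak}. Let $E_N$ be the event that $X_j=1+y_j$ for exactly one $j\le m$, and that all other $X_i$ equal one. Then
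\[
\PP(E_N)\ge m\pi(1-3\pi N)^m\ge c/N.
\]

\emph{Part (i).} Take $m=\lfloor N^{p-1}\rfloor$, $\pi=N^{-p}$ and $y_j=N-j$. On $E_N$ the long gap ends exactly at time $1$. So $n\le m$, $\tau_n=1$ and
\[
Q_n\le1+m^3/N^2\le2N^{3p-5}.
\]
For $W_s=s$ we have $G_n=\sum_{i\le n}\tau_it_i\ge1/2$. Hence $N^{3p-5}(\hat a_{N(1)}-a)\ge1/4$ on $E_N$.

\emph{Part (ii) for $H\ge p/(p+1)$.} Here $\rho=1-2/p$. Take $m=\lfloor N/4\rfloor$, $\pi=N^{-2}$ and $y_j=y:=\lfloor N^{2/p}\rfloor$. On $E_N$ the observation times form the grid $\{i/N:1\le i\le N\}$ with $y$ points removed, and the long gap lies in $[0,1/2]$. Since $\sum_{i\le N}(i/N)^2\ge N/3$, we get
\[
Q_n-\frac n3\ge y\Big(\frac13-\frac14\Big),\qquad\text{so}\qquad\frac{Q_n}n\ge\frac13+\frac y{12N}.
\]
For $W_s=(s-1/2)_+$ we have $\Lambda=9/8$ and $G_n=3/8+O(1/N)$. Therefore $\Delta_N\le-cy/N\le-cN^{-\rho}$ on $E_N$.

\emph{Part (ii) for $H<p/(p+1)$.} Here we use two long gaps. The first one randomises the index of the gap that contains time $1$, and the second is placed at that index. Let
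\[
y=\lfloor N^{2/p}\rfloor,\qquad x=\lfloor N^{(p+2)/p^2}\rfloor\le y.
\]
Then $(x/N)^H\sim N^{-\rho}$ and $y/N=o(N^{-\rho})$.

Let $E_N$ now be an event of probability $1/N$. Let $I$ and $D$ be uniform on $\{1,\dots,\lfloor N/4\rfloor\}$ and $\{1,\dots,y\}$, with $E_N$, $I$ and $D$ independent. Put $J=N-D-x$, which exceeds $N/4$. On $E_N$ set $Z_I=D$ and $Z_J=2x$. In all other cases set $Z_j=0$. Define
\[
X_j=c_j+Z_j,\qquad c_j=1-\E Z_j.
\]
Since $\sum_j\E Z_j\le3y/N\le1/2$, the gaps are positive, and $(A_1)$ holds.

For $j\le N/4$ we have $X_j\le2y$ and $\PP(X_j>1)\le CN^{-2}\le Cy^{-p}$. For $j>N/4$ we have $X_j\le3x$ and $\PP(X_j>1)\le1/(Ny)\le Cx^{-p}$. This proves \eqref{weak}.

Next, the variables $Z_j'=X_j\wedge b-c_j\wedge b$ lie in $[0,X_j\wedge b]$, and at most two of them are nonzero. Hence
\[
\E|T_k(b)-\E T_k(b)|^q\le2^q\,\E\Big(\sum_{j\le k}Z_j'\Big)^q\le4^q\sum_{j\le k}\E(X_j\wedge b)^q,
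\]
which proves $(A_3^q)$.

On $E_N$ we have $d_N\le3y+1$, $S_{J-1}\le N-x-1$ and $S_J\ge N+x-1/2>N$. So $n=J-1$ and $1-\tau_n\ge x/N$. Take $W_s=-|1-s|^H$. The pathwise estimates \eqref{design} and \eqref{decomp} apply. Since $W$ is monotone on $[0,1]$ with total variation one, the integral in \eqref{decomp} is bounded in absolute value by the mesh, which is $O(y/N)$. Therefore, on $E_N$,
\[
\Delta_N\le-3(x/N)^H+O(y/N)\le-cN^{-\rho}.\qedhere
\]
\end{proof}

\end{document}
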